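# On Transformations That Support All Nondominated Points of a Random Multiobjective Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which component-wise increasing transformations of the objectives make every nondominated point supported when the image set consists of $n$ independent uniform points of $(0,1)^m$, with $m$ fixed and $n\to\infty$. First let the transformation be independent of $n$. For two objectives, integral tests characterize the transformations with convex components that succeed with probability tending to one, and those that almost surely succeed for all large $n$. For three objectives, the success probability can be kept above any level below one, but cannot tend to one. For four or more objectives it always tends to zero. We then consider the $p$-th power transformation. The smallest sufficient exponent, divided by $(\log n)^{(m-1)/2}$, has an explicit Fréchet limit. If the objectives are first shifted by a fixed positive constant, this exponent has order $\sqrt n$ instead.

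**Key words:** multiobjective optimization, supportedness, image space transformation, random instances, Poisson limit

## 1 Introduction

We consider multiobjective problems

$$\min f(x)\quad\text{s.t.}\quad x\in X \tag{MOP}$$

with $m\ge 2$ objectives and a finite image set $Y=f(X)$. Minimizing weighted sums of the objectives yields only the supported points of $Y$. Applying a strictly increasing function to each objective leaves the efficient points unchanged, but may change which of them are supported.

In [11], Neussel and Stein introduce supportedness respecting transformations (SRTs), under which no supported point is ever lost. Under a differentiability assumption, they identify these as the transformations with convex components. They close by asking whether a single power transformation can support all properly efficient points, and how large its exponent has to be.

For finite $Y$, a sufficiently large exponent exists by [13], but it depends on the instance. Smooth nondominated sets are treated in [10]. Approximation guarantees for norm-based scalarizations are given in [5], and [12] provides a computable exponent for approximating points with a given trade-off bound. The class of SRTs is much larger than the family of powers, which suggests a different question:

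*Can one transformation, chosen without knowing the instance or its size, make all nondominated points of a typical large instance supported? If so, which transformations do this?*

We answer this for the classical model in which $Y$ consists of $n$ independent uniform points of the unit cube. The expected number of nondominated points is then asymptotic to $(\log n)^{m-1}/(m-1)!$, see [3]. In [6], it is shown that weighted sums miss a positive fraction of them in expectation. Related counts for random convex hulls appear in [1], and for beta-distributed coordinates in [4]. To our knowledge, the probability that no point at all is missed after a transformation has not been determined.

For a fixed transformation, we obtain the following.

- For $m=2$ the answer is affirmative, and Theorem 4.1 characterizes the successful transformations with convex components. For components that behave like $\exp(-\beta|\log y|^\gamma)$ near zero, the threshold is $\gamma=3/2$. There the success probability tends to $\exp(-4\pi^3/(27\beta^2))$ (Corollary 5.3).
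- For $m=3$ the success probability can be kept arbitrarily close to one, but cannot tend to one. For $m\ge4$ it always tends to zero. In both cases, the least attainable order of the expected number of missed points is $(\log n)^{m-3}$ (Theorem 4.2).

We also find the limit distribution of the smallest sufficient power. Its order is $(\log n)^{(m-1)/2}$, the square root of the expected number of nondominated points. If the power is taken relative to a utopia point at a fixed distance from the cube, the order becomes $\sqrt n$ (Theorem 5.4).

Section 2 fixes the notation and the model. Section 3 bounds the number of missed points from both sides, and Section 4 applies these bounds to fixed transformations. Section 5 proves a Poisson limit theorem and derives the thresholds. Section 6 concludes.

## 2 Preliminaries

### 2.1 Supportedness and Transformations

For vectors, $\leqq$ and $<$ are understood component-wise. For $v\in(0,1]^m$ we write $|v|:=v_1\cdots v_m$.

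A point $y\in Y$ is *nondominated* if no other $z\in Y$ satisfies $z\leqq y$. It is *supported* if it minimizes $w^\top z$ over $Y$ for some $w\geqq0$, $w\ne0$. If a convex combination $z$ of points of $Y$ satisfies $z<y$, then $y$ is not supported.

**Definition 2.1.** A map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ on a box is a *component-wise monotone transformation* (CMT) if all $\varphi_l$ are continuous and strictly increasing. It is a *convex CMT* if they are also convex. A CMT is an *SRT* if, for every subset $Y$ of the box, it maps supported points of $Y$ to supported points of $\Phi(Y)$.

**Theorem 2.2** ([11], Theorems 3.3 and 3.4). *Every convex CMT is an SRT. A CMT that is a $C^1$-diffeomorphism between open boxes is an SRT only if it is convex.*

### 2.2 Inverse Elasticities

From now on, CMTs are defined on $(0,1)^m$. Translations do not affect supportedness, so we normalize convex CMTs by $\varphi_l(0+)=0$.

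**Definition 2.3.** For a convex CMT, with $\varphi_l'$ denoting the left derivative, we set

$$a_l(u):=\frac{\varphi_l(u)}{u\,\varphi_l'(u)},\qquad I_l:=\int_0^1\frac{a_l(u)}{u}\,du,\qquad a(v):=\sum_{i<j}a_i(v_i)a_j(v_j).$$

Convexity gives $0<a_l\le1$, and $I_l\in(0,\infty]$. The $p$-th power has $a_l\equiv1/p$. The function $\log\varphi_l$ is locally bi-Lipschitz, with

$$\log\frac{\varphi_l(u')}{\varphi_l(u)}=\int_u^{u'}\frac{dx}{x\,a_l(x)}. \tag{2.1}$$

To verify convexity in examples, we use that a smooth $\varphi_l>0$ with $\varphi_l'>0$ is convex exactly when $(u\,a_l(u))'\le1$.

**Lemma 2.4.** *Let $\Phi$ be a convex CMT, $s>0$, and $u(x):=\varphi_l^{-1}(e^{-s}\varphi_l(x))$. For every nonincreasing $W:(0,1)\to[0,\infty)$,*

$$\int_0^1\frac{u(x)\,a_l(u(x))}{x}\,W(x)\,dx\le\int_0^1a_l(x)W(x)\,dx .$$

*Proof.* Put $g(x):=x\,a_l(x)$. By (2.1), $u'=g(u)/g(x)$ almost everywhere, and hence

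$$2g(u)\le g(x)+\frac{g(u)^2}{g(x)}=g(x)+g(u)\,u'.$$

Multiply by $W(x)/x$ and integrate. In the last term, use $W(x)/x\le W(u)/u$ and substitute $u$ for $x$. ∎

### 2.3 The Random Model

Let $U^1,U^2,\dots$ be independent and uniform on $(0,1)^m$, and let $Y_n:=\{U^1,\dots,U^n\}$.

**Definition 2.5.** For a CMT $\Phi$, let $M_n=M_n(\Phi)$ be the number of nondominated points $y\in Y_n$ for which $\Phi(y)$ is not supported in $\Phi(Y_n)$.

Other independent objectives fit into this model if their quantile functions form a CMT $Q$: one replaces $\Phi$ by $\Phi\circ Q$.

The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $m$. We use the Paley–Zygmund inequality and the Hewitt–Savage zero-one law (cf. [8]). We also use that counting variables whose $k$-th factorial moments tend to $\lambda^k$ for all $k$ converge in distribution to a Poisson variable with mean $\lambda$ (cf. [7]).

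## 3 The Number of Unsupported Points

A nondominated point stays unsupported only if two other points nearly dominate it, each failing in a different objective. Such a near tie in objective $l$ has probability of order $a_l$, which explains the products in Definition 2.3. This section makes the argument precise.

### 3.1 An Upper Bound

Let $\Phi$ be a convex CMT. For a point $y$ and $s>0$, put

$$b_l(s):=\sup\{u\in(0,1)\mid\varphi_l(u)<e^s\varphi_l(y_l)\}.$$

The next lemma turns an empty box into a weight vector. Empty boxes are familiar from local upper bounds [9], and their connection with convexity after exponentiation goes back to [2].

**Lemma 3.1.** *Let $y\in Y\subseteq(0,1)^m$ and $\sum_le^{-s_l}\le1$. If no $z\in Y\setminus\{y\}$ satisfies $z<(b_1(s_1),\dots,b_m(s_m))$, then $\Phi(y)$ is supported in $\Phi(Y)$.*

*Proof.* Put $w_l:=e^{-s_l}/\varphi_l(y_l)$. Every $z\in Y\setminus\{y\}$ has a component with $\varphi_l(z_l)\ge e^{s_l}\varphi_l(y_l)$. Thus $w^\top\Phi(z)\ge1\ge w^\top\Phi(y)$. ∎

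Define

$$D:=\{(s,r)\mid 0<s\le r,\ e^{-s}+(m-1)e^{-r}>1\}.$$

On $D$ we have $s<\log m$ and $r<\log\frac{m-1}{1-e^{-s}}$, so $D$ has finite area. Moreover,

$$\operatorname{area}\{s,r>0\mid e^{-s}+e^{-r}>1\}=-\int_0^\infty\log(1-e^{-s})\,ds=\frac{\pi^2}{6}. \tag{3.1}$$

**Definition 3.2.** Let $i\ne j$. We call $(y,y',y'')$ an *$(i,j)$-triple* if

$$s:=\log\frac{\varphi_i(y'_i)}{\varphi_i(y_i)},\qquad r:=\log\frac{\varphi_j(y''_j)}{\varphi_j(y_j)} \tag{3.2}$$

satisfy $(s,r)\in D$, and if $y',y''\leqq b$, where $b_i:=b_i(s)$ and $b_l:=b_l(r)$ for $l\ne i$. Such a triple of distinct points of $Y$ is *blocking in $Y$* if no $z\in Y\setminus\{y\}$ satisfies $z<b$.

**Lemma 3.3.** *Let $Y\subseteq(0,1)^m$ be finite and let $y\in Y$ be nondominated. If $\Phi(y)$ is not supported, then $y$ is the first point of a blocking triple.*

*Proof.* For $z\in Y\setminus\{y\}$ put $\sigma_l(z):=\log(\varphi_l(z_l)/\varphi_l(y_l))$. The number $s:=\min_z\max_l\sigma_l(z)$ is positive. Let it be attained at the point $y'$ and the index $i$.

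Some $z$ satisfies $\sigma_i(z)<s$, since otherwise Lemma 3.1 would apply with $s_i=s$ and all other $s_l$ large. Among these $z$, minimize $\max_{l\ne i}\sigma_l(z)$. Let the minimum $r$ be attained at $y''$ and $j\ne i$.

The definition of $s$ gives $r\ge s$. By construction $y''\ne y'$, both points are $\leqq b$, and no $z\ne y$ satisfies $z<b$. Lemma 3.1 now forces $(s,r)\in D$. ∎

We parametrize $(i,j)$-triples by $(s,r)$, by the vector $v$ with

$$v_i=y'_i,\qquad v_j=y''_j,\qquad v_l=y_l\quad(l\ne i,j), \tag{3.3}$$

and by the remaining components of $y'$ and $y''$. Note that $v\leqq b$, with equality in components $i$ and $j$. For fixed $v$, (2.1) gives $|dy_i|=y_ia_i(y_i)\,ds$, and likewise for $y_j$. The remaining components of $y'$ and $y''$ range over sets of volume $|b|/v_i$ and $|b|/v_j$. After integrating them out, Lebesgue measure on triples becomes

$$d\mu_{ij}=\frac{y_ia_i(y_i)}{v_i}\,\frac{y_ja_j(y_j)}{v_j}\,|b|^2\,ds\,dr\,dv. \tag{3.4}$$

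**Theorem 3.4.** *For every convex CMT and $n\ge8$,*

$$\mathbb E M_n\le C\,n\int_{(0,1)^m}a(v)\,e^{-n|v|/4}\,dv .$$

*Proof.* Lemma 3.3 yields

$$\mathbb EM_n\le\sum_{i\ne j}n^3\int(1-|b|)^{n-3}\,d\mu_{ij}. \tag{3.5}$$

Furthermore,

$$(n|b|)^2(1-|b|)^{n-3}\le (n|b|)^2e^{-n|b|/2}\le Ce^{-n|v|/4}. \tag{3.6}$$

Insert this into (3.5). For fixed $(s,r)$, apply Lemma 2.4 first in $v_i$ and then in $v_j$. Integration over $D$ finishes the proof. ∎

### 3.2 A Lower Bound

We now count local configurations that force an unsupported point. The first step needs no convexity.

**Lemma 3.5.** *Let $\Phi$ be a CMT, $i\ne j$, $K>1$ and $n\ge8$. Let $T$ be a Borel set of triples $(y,y',y'')$ such that, with $v$ from (3.3),*

*(a) $y'_i>y_i$ and $y'_l<y_l$ for $l\ne i$, while $y''_j>y_j$ and $y''_l<y_l$ for $l\ne j$,*

*(b) some convex combination of $\Phi(y')$ and $\Phi(y'')$ is $<\Phi(y)$,*

*(c) $1<n|v|\le2$ and $y,y',y''\geqq v/K$.*

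*Let $Z$ count the triples from $Y_n$ that lie in $T$ and for which no further point of $Y_n$ is $\leqq v$. Then $Z\le M_n$ and, with $c=c(m,K)$,*

$$\mathbb EZ\ge c\,n^3\operatorname{vol}(T),\qquad \mathbb P(Z=0)\le\frac1{1+c\,n^3\operatorname{vol}(T)}.$$

*Proof.* All constants may depend on $K$. In a counted triple, $y$ is nondominated by (a), and $\Phi(y)$ is unsupported by (b). Among the sample points $z$ with $z_l<y_l$ for all $l\ne i$, the point $y'$ has the smallest $i$-th component. Hence $y$ determines $y'$, and similarly $y''$. This shows $Z\le M_n$. By (c),

$$\mathbb EZ=n(n-1)(n-2)\int_T(1-|v|)^{n-3}\ge c\,n^3\operatorname{vol}(T).$$

To estimate $\mathbb EZ^2$, consider two triples with associated vectors $v$ and $\tilde v$.

If they share a point, then $\tilde v\leqq Kv$, so all points of the second triple are $\leqq Kv$. Given the first triple, the number of further sample points $\leqq Kv$ is binomial with mean at most $2K^m$, and thus has a bounded third moment. Such pairs contribute at most $Cn^3\operatorname{vol}(T)$.

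If they are disjoint, let $v\wedge\tilde v$ be the component-wise minimum. The probability that both are counted is at most

$$(1-|v|-|\tilde v|+|v\wedge\tilde v|)^{n-6}\le\Big(1+\frac Cn\Big)(1-|v|)^{n-3}(1-|\tilde v|)^{n-3}\,\big(1+Cn|v\wedge\tilde v|\big).$$

Disjoint pairs therefore contribute at most

$$\Big(1+\frac Cn\Big)(\mathbb EZ)^2+Cn^3\int_T\Big(n^3\int_Tn|v\wedge\tilde v|\Big).$$

We bound the inner bracket. For given $\tilde v$, the other components of the second triple range over a set of volume at most $|\tilde v|^2\le4/n^2$. Substitute $\tilde v_l=v_le^{h_l}$. Then $n\,d\tilde v\le2\,dh$ and $|\sum_lh_l|\le\log2$, so that $n|v\wedge\tilde v|\le Ce^{-\|h\|_1/2}$. Thus the inner bracket is bounded by a constant.

Since $\mathbb EZ\le n$, we conclude that $\mathbb EZ^2\le(\mathbb EZ)^2+C\,\mathbb EZ$. The claim follows from $(\mathbb EZ)^2\le\mathbb P(Z>0)\,\mathbb EZ^2$. ∎

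**Theorem 3.6.** *For a convex CMT and $n\ge8$, put $\Lambda_n:=n\int_{1<n|v|\le2}a(v)\,dv$. Then*

$$\mathbb EM_n\ge c\Lambda_n,\qquad\mathbb P(M_n=0)\le\frac1{1+c\Lambda_n}.$$

*Proof.* Choose the pair $i<j$ that contributes most to $\Lambda_n$. Let $T$ consist of the triples for which $1<n|v|\le2$,

$$\big(1-a_l(v_l)/3\big)\,v_l<y_l<v_l\qquad(l=i,j),$$

and the components $y'_l$ $(l\ne i)$ and $y''_l$ $(l\ne j)$ lie in $(v_l/6,v_l/3)$. Conditions (a) and (c) of Lemma 3.5 hold with $K=6$.

The subgradient inequality at $v_l$ gives $\Phi(y)\geqq\frac23\Phi(v)$. Convexity also gives $\varphi_l(x)<\frac13\varphi_l(v_l)$ for $x<v_l/3$. Hence

$$\tfrac12\big(\Phi(y')+\Phi(y'')\big)<\tfrac23\Phi(v)\leqq\Phi(y),$$

which is (b). Finally,

$$n^3\operatorname{vol}(T)=c\,n^3\int_{1<n|v|\le2}a_i(v_i)a_j(v_j)\,|v|^2\,dv\ge c\Lambda_n .$$

The assertion follows from Lemma 3.5. ∎

## 4 Transformations Independent of the Instance Size

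Throughout this section, $\Phi$ does not depend on $n$.

### 4.1 Two Objectives

**Theorem 4.1.** *Let $m=2$ and let $\Phi$ be a convex CMT.*

*(a) Each of the statements $\mathbb P(M_n=0)\to1$ and $\mathbb EM_n\to0$ is equivalent to*

$$\lim_{\rho\searrow0}\ \frac1\rho\int_{v_1v_2\le\rho}a_1(v_1)\,a_2(v_2)\,dv=0. \tag{4.1}$$

*(b) If $I_1$ and $I_2$ are finite, then almost surely $M_n=0$ for all large $n$, and*

$$\mathbb P(M_n=0\text{ for all }n\ge1)\ge1-\pi^2I_1I_2 .$$

*Otherwise, almost surely $M_n>0$ for infinitely many $n$.*

*Proof.* (a) Let $A(\rho)$ denote the integral in (4.1). If (4.1) holds, then $A(\rho)/\rho$ is bounded on $(0,\infty)$. Theorem 3.4 and dominated convergence give

$$\mathbb EM_n\le C\int_0^\infty nA(4\tau/n)\,e^{-\tau}\,d\tau\to0,$$

and this implies $\mathbb P(M_n=0)\to1$. The latter implies $\Lambda_n\to0$ by Theorem 3.6. Then

$$A(2^{-k})=\sum_{h>k}2^{-h}\Lambda_{2^h}=o(2^{-k}),$$

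and (4.1) follows from the monotonicity of $A$.

(b) For $m=2$ we have $b=v$, and $D$ has area $\pi^2/12$ by (3.1). A triple of sample points that is blocking in some $Y_n$ is blocking in $Y_k$, where $k$ is its largest index. There are $3(k-1)(k-2)$ ordered index triples with largest index $k$, and

$$\sum_{k\ge3}3(k-1)(k-2)(1-|v|)^{k-3}=6|v|^{-3}.$$

By (3.4) and Lemma 2.4, the expected number of triples that are ever blocking is at most

$$\sum_{i\ne j}\int6|v|^{-3}\,d\mu_{ij}\le2\cdot\frac{\pi^2}{12}\cdot6\int\frac{a(v)}{|v|}\,dv=\pi^2I_1I_2 .$$

With Lemma 3.3, this proves the probability bound. If $I_1I_2<\infty$, almost surely only finitely many triples are ever blocking. Each of them eventually stops being blocking, because the infinite sample is almost surely dense. Hence $M_n=0$ for all large $n$.

Now let $I_1I_2=\infty$. Then

$$\sum_{h\ge3}\Lambda_{2^h}\ge\int_{|v|\le1/4}\frac{a(v)}{|v|}\,dv=\infty .$$

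Let $T_h$ and $Z_h$ be the set and the count used for Theorem 3.6 with $n=2^h$, and put $S_k:=\sum_{h=3}^kZ_h$. Then $\mathbb ES_k\to\infty$.

Pairs of disjoint triples contribute at most $(\sum_{h=3}^k8^h\operatorname{vol}(T_h))^2\le C(\mathbb ES_k)^2$ to $\mathbb ES_k^2$. If triples from $T_h$ and $T_{\tilde h}$ share a point, then $v/6\leqq\tilde v\leqq6v$, and so $2^{\tilde h}\le72\cdot2^h$. The second triple then consists of points $\leqq6v$ of $Y_{72\cdot2^h}$, and it determines $\tilde h$. As in Lemma 3.5, such pairs contribute at most $C\,\mathbb ES_k$.

The Paley–Zygmund inequality gives $\mathbb P(S_k\ge\frac12\mathbb ES_k)\ge c$ for large $k$. Hence, with positive probability, $S_k\to\infty$ and $M_n>0$ infinitely often. The latter event is invariant under finite permutations of the sample, so it has probability one. ∎

### 4.2 Three or More Objectives

For $m\ge3$, a point can be nondominated although two of its components are of order one. A fixed transformation has only a limited effect on these components, and this leads to an obstruction.

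**Theorem 4.2.** *Let $m\ge3$.*

*(a) For every CMT $\Phi$, convex or not, there is $c_\Phi>0$ such that for all large $n$,*

$$\mathbb EM_n\ge c_\Phi(\log n)^{m-3},\qquad\mathbb P(M_n=0)\le\frac1{1+c_\Phi(\log n)^{m-3}}.$$

*(b) For a convex CMT, put $J:=\sum_{i<j}I_iI_j\in(0,\infty]$. Then*

$$cJ\le\liminf_{n\to\infty}\frac{\mathbb EM_n}{(\log n)^{m-3}}\le\sup_{n\ge8}\frac{\mathbb EM_n}{(\log n)^{m-3}}\le CJ .$$

*In particular, a convex CMT attains the order $(\log n)^{m-3}$ if and only if all $I_l$ are finite.*

*Proof.* The product $w$ of $m-2$ independent uniform variables has density $(\log\frac1w)^{m-3}/(m-3)!$ on $(0,1)$.

(a) In the first two components, take

$$y=(\tfrac12,\tfrac12),\qquad y'=(\tfrac12+\eta,\tfrac14),\qquad y''=(\tfrac14,\tfrac12+\eta).$$

For small $\eta>0$, conditions (a) and (b) of Lemma 3.5 hold in these components, with $(i,j)=(1,2)$ and the midpoint as convex combination. By continuity they hold on a nonempty open subset of $(\frac15,1)^6$.

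Extend each triple of this subset by components $y_3,\dots,y_m$ with $1<n|v|\le2$, and by $y'_l,y''_l\in(y_l/2,y_l)$ for $l\ge3$. The resulting set $T$ satisfies the assumptions of Lemma 3.5 with $K=5$. For large $n$, the product $w=y_3\cdots y_m$ ranges over an interval of length at least $1/n$ inside $[1/n,50/n]$. The added components of $y'$ and $y''$ have volume $4^{2-m}w^2$. Hence $n^3\operatorname{vol}(T)\ge c_\Phi(\log n)^{m-3}$, and Lemma 3.5 gives the claim.

(b) Fix $i<j$, put $\rho:=v_iv_j$, and let $w$ be the product of the other components. The substitution $\tau=n\rho w$ gives

$$n\,\mathbb E\,e^{-n\rho w/4}\le\frac1\rho\int_0^{n\rho}e^{-\tau/4}\Big(\log\frac{n\rho}\tau\Big)^{m-3}d\tau\le\frac C\rho(\log n)^{m-3}.$$

Theorem 3.4 now yields the upper bound. For fixed $\rho$ we also have

$$\frac{n\,\mathbb P(1<n\rho w\le2)}{(\log n)^{m-3}}\to\frac1{(m-3)!\,\rho}.$$

The lower bound follows from Fatou's lemma and Theorem 3.6. ∎

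**Example 4.3.** Let $\varphi_l(u)=\exp(-\beta/u^2)$ with $\beta\ge3/2$. This defines a convex CMT with $a_l(u)=u^2/(2\beta)$ and $I_l=1/(4\beta)$. For $m=2$, it almost surely supports all nondominated points for all large $n$. For $m=3$, it succeeds with probability at least $1-C/\beta^2$ for every $n\ge8$. For $m\ge4$, it attains the least possible order of $\mathbb EM_n$.

## 5 Critical Transformations

We now allow $\Phi$ to depend on $n$. Section 5.1 finds the limit distribution of $M_n$ at the transition between success and failure. Sections 5.2 and 5.3 apply it to two families.

### 5.1 A Poisson Limit

Put $L:=\log n$ and $\varepsilon_n:=L^{-(m-1)/2}$. Let $\Delta:=\{\theta>0\mid\sum_l\theta_l=1\}$ carry the measure $d\theta=d\theta_1\cdots d\theta_{m-1}$. We suppress the index $n$ in $\varphi_l$ and $a_l$.

**Assumption 5.1.** *The $\Phi_n$ are convex CMTs, and for every $l$,*

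*(a) $a_l(n^{-x})/\varepsilon_n$ converges locally uniformly in $x\in(0,1)$ to a continuous function $\alpha_l(x)$,*

*(b) $a_l(n^{-x})\le B\varepsilon_n(1+x^{-1/2})$ for all $x>0$, with $B$ independent of $n$.*

**Theorem 5.2.** *Under Assumption 5.1, $M_n(\Phi_n)$ converges in distribution to a Poisson variable with mean*

$$\lambda=\frac{\pi^2}3\sum_{i<j}\int_\Delta\alpha_i(\theta_i)\,\alpha_j(\theta_j)\,d\theta .$$

*Proof.* We first show $\limsup\mathbb EM_n\le\lambda$. We then find an asymptotically Poisson family of unsupported points whose mean is almost $\lambda$. Constants may depend on $B$.

Write $t=n|v|$, $\ell=\log(n/t)$ and $v_l=e^{-\ell\theta_l}$ with $\theta\in\Delta$. Then

$$n\,dv=\ell^{m-1}\,dt\,d\theta. \tag{5.1}$$

By (2.1) and Assumption 5.1(b), for each $\kappa>0$ there is $C_\kappa$ with

$$\log\frac{u'}u\le C_\kappa\,\varepsilon_n\log\frac{\varphi_l(u')}{\varphi_l(u)}\qquad\text{for }0<u<u'\le n^{-\kappa}. \tag{5.2}$$

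*Step 1: the mean.* We sharpen (3.5) on the part of $D$ where $e^{-s}+e^{-r}<1$. There, let $q$ be the least number $q\ge r$ with $e^{-s}+e^{-r}+(m-2)e^{-q}\le1$. Let $b^+$ arise from $b$ by replacing $b_l$ with $b_l(q)$ for $l\ne i,j$. Neither $y'$ nor $y''$ is $<b^+$. By Lemma 3.1, $\Phi_n(y)$ can only be unsupported if one of the other $n-3$ points is $<b^+$.

Hence (3.5) remains valid with $(1-|b|)^{n-3}$ replaced by

$$P_n:=\begin{cases}(1-|b|)^{n-3},&e^{-s}+e^{-r}\ge1,\\(1-|b|)^{n-3}-(1-|b^+|)^{n-3},&e^{-s}+e^{-r}<1.\end{cases}$$

In the variables $(s,r,t,\theta)$, with $t<n$, the integrand is

$$\ell^{m-1}\,\frac{y_ia_i(y_i)}{v_i}\,\frac{y_ja_j(y_j)}{v_j}\,(n|b|)^2P_n. \tag{5.3}$$

Since $y_i\le v_i$, Assumption 5.1(b) gives $a_i(y_i)\le B\varepsilon_n(1+\sqrt{L/(\ell\theta_i)})$, and likewise for $j$. By (3.6), the expression (5.3) is therefore at most

$$C\Big(\frac\ell L\Big)^{m-1}\Big(1+\frac L\ell\Big)\frac{e^{-t/4}}{\sqrt{\theta_i\theta_j}}\le C\,(1+|\log t|)^{m-1}\frac{e^{-t/4}}{\sqrt{\theta_i\theta_j}},$$

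which is integrable over $D\times(0,\infty)\times\Delta$.

For fixed $(s,r,t,\theta)$, (5.2) shows that the ratios $y_l/v_l$, $b_l/v_l$ and $b^+_l/v_l$ tend to one. Thus (5.3) tends to $\alpha_i(\theta_i)\alpha_j(\theta_j)\,t^2e^{-t}$ if $e^{-s}+e^{-r}\ge1$, and to zero otherwise. Dominated convergence and (3.1) yield

$$\limsup_{n\to\infty}\mathbb EM_n\le\sum_{i\ne j}\frac{\pi^2}{12}\cdot2\int_\Delta\alpha_i\alpha_j\,d\theta=\lambda. \tag{5.4}$$

*Step 2: a family of unsupported points.* Fix $K>m$. For $i<j$, call a triple *admissible of type $(i,j)$* if its parameters from (3.2), (3.3) and (5.1) satisfy

$$\tfrac1K\le t\le K,\qquad\min_l\theta_l\ge\tfrac1K,\qquad 0<s,r<K,\qquad e^{-s}+e^{-r}>1+\tfrac1K,$$

and if the ratios $y'_l/v_l$ $(l\ne i)$ and $y''_l/v_l$ $(l\ne j)$ lie in $[\frac1K,1-\frac1K]$. Let $Z$ count the admissible triples of all types in $Y_n$ for which no further sample point is $\leqq v$.

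By (5.2), uniformly over admissible triples,

$$\log y'_i-\log y_i=O(\varepsilon_n),\qquad\log y''_j-\log y_j=O(\varepsilon_n). \tag{5.5}$$

Again by (5.2), the ratios $\varphi_l(y'_l)/\varphi_l(y_l)$ for $l\ne i$ and $\varphi_l(y''_l)/\varphi_l(y_l)$ for $l\ne j$ tend to zero uniformly. Therefore

$$e^{-s}\Phi_n(y')+e^{-r}\Phi_n(y'')\leqq(1+o(1))\,\Phi_n(y).$$

Dividing by $e^{-s}+e^{-r}>1+1/K$ gives a convex combination that is $<\Phi_n(y)$ for large $n$. The first point of each counted triple is nondominated, and thus contributes to $M_n$.

*Step 3: factorial moments of $Z$.* We count ordered $k$-tuples of distinct triples. Constants may now also depend on $k$ and $K$.

The computation leading to (3.4), together with (5.1), shows that $n^3$ times Lebesgue measure on admissible triples has a bounded density in $(s,r,t,\theta)$. This density converges to $(1-2/K)^{2m-2}\alpha_i(\theta_i)\alpha_j(\theta_j)\,t^2$. Let $\lambda_K$ be the integral of $e^{-t}$ times this limit over the admissible parameters, summed over $i<j$. By (3.1) and monotone convergence, $\lambda_K\to\lambda$ as $K\to\infty$.

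Consider first $k$ disjoint triples with fixed parameters and pairwise different vectors $\theta$. Any two of the boxes $(0,v]$ overlap in volume $o(1/n)$, and for large $n$ none contains a point of another triple. The probability that the other $n-3k$ points avoid all boxes tends to $e^{-t_1-\dots-t_k}$. By dominated convergence, disjoint tuples contribute $\lambda_K^k+o(1)$.

For the remaining tuples we drop the emptiness condition. Fix the types and the pattern of shared points, for which there are finitely many choices. Split the tuple into groups that are connected through shared points. Different groups use different sample points, so the expected count is at most the product of the expected counts of the groups. A group with one triple has expected count $O(1)$.

For a larger group, use the logarithms of the components as coordinates. Its first point ranges over a set of volume $O(L^{m-1})$, and the offsets of its other points are bounded. Each of its points $z$ has intensity $n|z|=O(1)$ in these coordinates.

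Each triple imposes the two constraints (5.5), and each constraint is specified by a component and a pair of points. These two constraints determine the triple, so two distinct triples impose at least three distinct constraints. At most two of them concern the same component, which makes them linearly independent. The expected count of the group is thus $O(L^{m-1}\varepsilon_n^3)=o(1)$.

It follows that the $k$-th factorial moment of $Z$ tends to $\lambda_K^k$. So $Z$ is asymptotically Poisson with mean $\lambda_K$.

*Step 4: comparison.* Let $Z'$ be the number of distinct first points of counted triples. Then $Z'\le\min\{Z,M_n\}$ for large $n$, and the estimate for overlapping pairs gives $\mathbb E(Z-Z')\to0$. With (5.4),

$$\limsup_{n\to\infty}\mathbb P(M_n\ne Z)\le\limsup_{n\to\infty}\big(\mathbb E(M_n-Z')+\mathbb E(Z-Z')\big)\le\lambda-\lambda_K .$$

Letting $K\to\infty$ completes the proof. ∎

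### 5.2 The Critical Growth for Two Objectives

For $\beta>0$, $\gamma>1$ and $d>0$, consider the components

$$\varphi_1(u)=\varphi_2(u)=\exp\big(-\beta\,(d-\log u)^\gamma\big). \tag{5.6}$$

Here $a_l(e^{-x})=(d+x)^{1-\gamma}/(\beta\gamma)$. For sufficiently large $d$ we have $(u\,a_l(u))'\le1$, so that (5.6) is a convex CMT. We fix such a $d$.

**Corollary 5.3.** *For $m=2$ and the transformation (5.6),*

$$\lim_{n\to\infty}\mathbb P(M_n=0)=\begin{cases}0,&\gamma<3/2,\\[2pt]\exp\Big(-\dfrac{4\pi^3}{27\beta^2}\Big),&\gamma=3/2,\\[6pt]1,&\gamma>3/2.\end{cases}$$

*Almost surely $M_n=0$ for all large $n$ if and only if $\gamma>2$.*

*Proof.* The image of the measure $a(v)\,dv$ under $v\mapsto\rho=|v|$ has density $H(\log\frac1\rho)$, where

$$H(x)=\frac1{(\beta\gamma)^2}\int_0^x(d+z)^{1-\gamma}(d+x-z)^{1-\gamma}\,dz .$$

As $x\to\infty$, this has order $x^{1-\gamma}\int_0^{x/2}(d+z)^{1-\gamma}dz$. For $\gamma<3/2$ it tends to infinity, so $\Lambda_n\to\infty$ and Theorem 3.6 applies. For $\gamma>3/2$ it tends to zero, so (4.1) holds.

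For $\gamma=3/2$, Assumption 5.1 holds with $\alpha_l(x)=2/(3\beta\sqrt x)$. Theorem 5.2 then applies with

$$\lambda=\frac{\pi^2}3\cdot\frac4{9\beta^2}\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\frac{4\pi^3}{27\beta^2}.$$

The last assertion follows from Theorem 4.1(b), since $I_l<\infty$ exactly when $\gamma>2$. ∎

### 5.3 The Smallest Sufficient Power

For $\delta\ge0$ and $p\ge1$, let $\Phi^{p,\delta}$ have the components $(u+\delta)^p-\delta^p$. Up to a translation, this is the $p$-th power transformation relative to the utopia point $(-\delta,\dots,-\delta)$. Define

$$p_n(\delta):=\inf\{p\ge1\mid M_n(\Phi^{p,\delta})=0\}.$$

For $q>p$, the map $x\mapsto x^{q/p}$ is convex and strictly increasing on $(0,\infty)$. By Theorem 2.2, every exponent above $p_n(\delta)$ therefore supports all nondominated points.

**Theorem 5.4.** *Let $m\ge2$ be fixed.*

*(a) For every $x>0$,*

$$\lim_{n\to\infty}\mathbb P\Big(p_n(0)\le x\,(\log n)^{(m-1)/2}\Big)=\exp\Big(-\frac{\pi^2m}{6\,(m-2)!\,x^2}\Big).$$

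*(b) For every fixed $\delta>0$,*

$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \mathbb P\big(\sqrt n/K\le p_n(\delta)\le K\sqrt n\big)=1 .$$

*Proof.* (a) For $p=x/\varepsilon_n$ and large $n$, Assumption 5.1 holds with $\alpha_l\equiv1/x$. The simplex $\Delta$ has measure $1/(m-1)!$, so

$$\lambda=\frac{\pi^2}3\binom m2\frac1{(m-1)!\,x^2}=\frac{\pi^2m}{6\,(m-2)!\,x^2}.$$

The claim follows from Theorem 5.2, the monotonicity in $p$, and the continuity of $e^{-\lambda}$ in $x$.

(b) Constants may depend on $\delta$. We have $a_l(u)\le\min\{1,(1+\delta)/(pu)\}$, and thus $\int_0^1a_l(u)u^{-1/2}du\le Cp^{-1/2}$. Using $e^{-t/4}\le Ct^{-1/2}$ in Theorem 3.4 gives

$$\mathbb EM_n\le C\sqrt n\int a(v)\,|v|^{-1/2}\,dv\le C\,\frac{\sqrt n}p .$$

Hence $\mathbb P(p_n(\delta)>K\sqrt n)\le C/K$.

For the other direction, let $p=\sqrt n/K\ge1$ with $K^2>2^{m-1}$. For $u\le1/p$,

$$a_l(u)\ge\frac{\varphi_l'(0+)}{\varphi_l'(u)}\ge e^{-1/\delta}.$$

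Restrict the integral defining $\Lambda_n$ to $2^{m-1}p/n<v_1<1/p$ and $v_l>1/2$ for $l\ge3$. The condition $1<n|v|\le2$ then defines an interval for $v_2$ inside $(0,1/p)$, of length at least $1/(nv_1)$. Consequently $\Lambda_n\ge c\log(2^{1-m}K^2)$, and Theorem 3.6 gives

$$\mathbb P\big(p_n(\delta)<\sqrt n/K\big)\le\frac1{1+c\log(2^{1-m}K^2)}.$$

The right-hand side tends to zero as $K\to\infty$. ∎

## 6 Conclusion

For independent uniform objectives, a single SRT can make the weighted sum scalarization complete with probability tending to one exactly when there are two objectives. No fixed power does this, and Theorem 4.1 identifies the convex transformations that do. With more objectives, the best fixed transformations miss on average a number of points of order $(\log n)^{m-3}$, out of order $(\log n)^{m-1}$.

For the power transformation, the choice of the utopia point matters greatly. Moving it from the corner of the cube to a fixed distance outside raises the required exponent from a power of $\log n$ to order $\sqrt n$.

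These results concern the existence of supporting weights and do not address numerical conditioning. Two questions remain open. For three objectives, we have not shown that finiteness of $I_1,I_2,I_3$ alone keeps the success probability away from zero. Our bound gives this only when $J$ is small. Also, the proofs use the independence of the sample points, so they do not cover combinatorial problems with random cost coefficients.
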